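# SHARP LIKELIHOOD-RATIO GROWTH FOR MULTI-OUTPUT NONLINEAR MODELS UNDER FEEDBACK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how many outputs of a regression model can be misled at once by feedback. For $m$ outputs sharing $d$ bounded, adaptively chosen regressors, the usual log-determinant analysis charges $dm\log n$. We show that the worst-case growth of the likelihood-ratio statistic is exactly $\max_{r\le m}r(d-r)\log n$, which stops increasing at $m=\lfloor d/2\rfloor$. The coefficient is the same for linear, saturated and softmax models. It follows from a time-uniform bound in terms of eigenvalue ratios of the Gram matrix, which is attained up to $O(\log\log n)$ for every polynomial eigenvalue profile. The squared error of an online Newton estimator, in the information norm, obeys the same law, and no estimator improves it by more than a factor of four. As an application, we prove that in the Gaussian linear model the Bayesian information criterion is strongly consistent under all sufficiently exciting feedback if and only if the outputs outnumber the relevant regressors.

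## 1 INTRODUCTION

In control, recommendation and sequential experimentation, inputs are chosen after earlier outputs have been seen. Such feedback can make a wrong parameter fit much better than the true one. Lai and Wei (1982) bounded this effect in linear regression by the logarithm of the accumulated information. Log-determinants have since become the standard price of dependent data (Abbasi-Yadkori et al., 2011).

Anonymous (2027) carries this analysis to multi-output nonlinear models, using an online Newton method in which all $m$ outputs share one $d\times d$ gain matrix. The proof adds one log-determinant for each output. However, the outputs also share the regressor, so a feedback mechanism has only $d$ numbers per round with which to act on $m$ noise sequences. Can it mislead all the outputs simultaneously?

Existing upper bounds do not determine the answer. Confidence sequences for generalized linear models (Lee et al., 2024) grow like the parameter dimension times $\log n$. Condition-number bounds (de la Peña et al., 2009; Whitehouse et al., 2023) improve the logarithm but retain the dimension factor. In the linear model, covering the output directions (Sarkar and Rakhlin, 2019) gives a spectral-norm bound, from which one can deduce the coefficient $d\min(d,m)$. This is bounded in $m$, but it is too large by a factor of at least four when $m\ge d$.

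The closest lower bounds concern a single linear output. Khamaru et al. (2021) and Lattimore (2023) show that a cost of order $d\log n$ is unavoidable. Chen et al. (2026) also enlarge a self-normalized martingale by choosing regressors orthogonal to its current direction. We borrow from these works the idea of steering regressors orthogonally to a running estimate.

The same logarithm appears in model selection. General consistency results for stochastic regression use penalties that dominate it (Chen and Guo, 1987; Pötscher, 1989) or that depend on the observed information (Wei, 1992). Deciding whether the ordinary Bayesian information criterion (BIC; Schwarz, 1978) suffices requires its exact coefficient.

Our contributions are the following.

- We bound the likelihood ratio by an explicit function of the Gram eigenvalues, with no excitation condition and no curvature constant in the leading term.
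- We attain this bound in every model considered and for every polynomial eigenvalue profile. We give an online estimator with the same law, and a lower bound within a factor of four for all estimators.
- We find the number of outputs at which BIC becomes immune to feedback. The threshold is exact for linear models, and we bound it on both sides for nonlinear models.

Section 2 fixes the setting and Section 3 describes the estimator. Section 4 gives the main results, which Section 5 applies to variable selection. All proofs are in the appendices.

## 2 PROBLEM SETUP

### 2.1 MODELS AND ASSUMPTIONS

Let $\{\mathcal F_k\}$ be a filtration to which the regressors $\phi_k\in\mathbb R^d$ and observations $y_k$ are adapted. Given $\mathcal F_k$, the observation $y_{k+1}$ has a positive density $p(\cdot\mid\Theta^{*\top}\phi_k)$ with respect to a fixed measure, where $\Theta^*\in\mathbb R^{d\times m}$. Put $\ell(y,x)=-\log p(y\mid x)$. Derivatives are taken in $x$. A *design* is any rule for choosing the regressors subject to the following assumption.

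**Assumption 1** *For known constants $N$ and $L$, we have $\|\phi_k\|\le N$ and $\|\Theta^*\|_F<L$.*

**Assumption 2** *The function $\ell(y,\cdot)$ is three times continuously differentiable. On each bounded subset of $\mathbb R^m$, uniformly in $y$, its third derivatives are bounded and $\mu I\preceq\nabla^2\ell\preceq MI$ for some $0<\mu\le1\le M$.*

We fix $\mu,M$ for a sufficiently large ball. Positive constants $c,C$ may change from line to line and depend only on $d,m,N,L$ and the model. Write $\|\Delta\|_A^2=\operatorname{tr}(\Delta^\top A\Delta)$ and

$$G_n=\sum_{k<n}\phi_k\phi_k^\top,\qquad V_n=I+G_n .$$

The eigenvalues of $V_n$ are $\lambda_1(n)\le\dots\le\lambda_d(n)$. Some results use the excitation condition

$$\log n=o(\lambda_1(n))\quad\text{a.s.}\tag{E}$$

This is the Lai–Wei condition whenever $\lambda_d(n)$ grows at least like a power of $n$.

Let $R=2L+1$ and $\bar r=\min(d,m)$. For $1\le r\le\bar r$, define

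$$Z_n(\Delta)=\sum_{k<n}\big[\ell(y_{k+1},\Theta^{*\top}\phi_k)-\ell(y_{k+1},(\Theta^*+\Delta)^\top\phi_k)\big],$$

$$\Lambda_n^{(r)}=2\max\{Z_n(\Delta):\|\Delta\|_F\le R,\ \operatorname{rank}\Delta\le r\}.$$

The *likelihood-ratio statistic* is $\Lambda_n=\Lambda_n^{(\bar r)}$. We measure estimation error in the information norm

$$\|\Delta\|_{n,\Theta}^2=\sum_{k<n}\phi_k^\top\Delta\,\nabla^2\ell(y_{k+1},\Theta^\top\phi_k)\,\Delta^\top\phi_k .$$

Our replacement for the log-determinant is

$$\Psi_r(n)=\sum_{i=1}^{r}\sum_{j=i+1}^d\log\frac{\lambda_j(n)}{\lambda_i(n)}=\sum_{j=1}^{d-1}\min(j,r)(d-j)\log\frac{\lambda_{j+1}(n)}{\lambda_j(n)}.\tag{1}$$

The second expression gives

$$\Psi_r(n)\le\kappa(d,r)\log\frac{\lambda_d(n)}{\lambda_1(n)},\qquad \kappa(d,r):=\max_{0\le j\le r}j(d-j).\tag{2}$$

Thus $\kappa(d,m)$ equals $m(d-m)$ for $m\le d/2$ and $\lfloor d^2/4\rfloor$ otherwise.

### 2.2 EXAMPLES

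The three models of Anonymous (2027) are covered, with the likelihood loss and a correctly specified noise law. Appendix B checks Assumption 2.

**Example 1 (Linear regression).** Here $y=x+e$ with $e\sim\mathcal N(0,I_m)$.

**Example 2 (Saturated observations).** Each coordinate in Example 1 is clipped to a known interval.

**Example 3 (Softmax classification).** The label has $m+1$ classes, with probabilities proportional to $(e^{x_1},\dots,e^{x_m},1)$.

## 3 ONLINE NEWTON ESTIMATOR

We use a two-step construction, as in Zhang and Guo (2025). A pilot with a shared gain matrix, of the kind studied by Anonymous (2027), supplies the expansion points. A second recursion minimizes the accumulated quadratic expansions. Let $\Pi_V$ be the projection onto $\{\|\Theta\|_F\le L\}$ in the norm $\|\cdot\|_V$.

> **Algorithm 1** Two-step online Newton estimation
>
> Set $\bar\Theta_0=\hat\Theta_0=0$ and $\mathbf A_0=I_{dm}$. For $k=0,1,\dots$:
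>
> 1. Compute $\bar x_k=\bar\Theta_k^\top\phi_k$, $g_k=\nabla\ell(y_{k+1},\bar x_k)$ and $H_k=\nabla^2\ell(y_{k+1},\bar x_k)$.
> 2. Set $\bar\Theta_{k+1}=\Pi_{V_{k+1}}\{\bar\Theta_k-\mu^{-1}V_{k+1}^{-1}\phi_kg_k^\top\}$.
> 3. Set $\mathbf A_{k+1}=\mathbf A_k+H_k\otimes\phi_k\phi_k^\top$.
> 4. Set $\operatorname{vec}\hat\Theta_{k+1}=\operatorname{vec}\hat\Theta_k-\mathbf A_{k+1}^{-1}\operatorname{vec}\big(\phi_k[g_k+H_k(\hat\Theta_k^\top\phi_k-\bar x_k)]^\top\big)$.

The algorithm stores $O(d^2m^2)$ numbers and never revisits an observation.

## 4 THEORETICAL GUARANTEES

We begin with an upper bound that holds for every design.

**Theorem 1 (Likelihood-ratio bound)** *Under Assumptions 1–2, for every $\delta\in(0,1)$, with probability at least $1-\delta$, for all $n$ and all $r\le\bar r$,*

$$\Lambda_n^{(r)}\le\Psi_r(n)+2\log\frac1\delta+C\log\Big(3+\log\frac{\lambda_d(n)}\delta\Big).$$

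*In particular, $\Lambda_n^{(r)}\le\Psi_r(n)+O(\log\log n)$ a.s.*

The next theorem shows that every term in (1) is needed.

**Theorem 2 (Sharpness)** *Let Assumption 2 hold. Fix $\Theta^*$ with $\|\Theta^*\|_F<L$, a rank $r\le\bar r$, and exponents $0\le\alpha_1\le\dots\le\alpha_d=1$. There are a design, depending only on past observations, and deterministic times $n_b\to\infty$ with the following properties.*

*(a) Under $\Theta^*$, almost surely, (E) holds, $\lambda_i(n_b)=n_b^{\alpha_i+o(1)}$ for every $i$, and*

$$\Lambda^{(r)}_{n_b}=\Psi_r(n_b)+O(\log\log n_b).$$

*(b) If $\alpha_1<1$, then for every estimator $\check\Theta_n$ and every $\varepsilon>0$,*

$$\liminf_{b\to\infty}\ \sup_{\|\Theta-\Theta^*\|_F\le\varepsilon}\mathbb P_\Theta\Big(\|\check\Theta_{n_b}-\Theta\|_{n_b,\Theta}^2\ge\big(\tfrac14-\varepsilon\big)\Psi_r(n_b)\Big)\ge\frac12 .$$

**Corollary 1 (Exact price of feedback)** *Under Assumptions 1–2,*

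$$\limsup_{n\to\infty}\frac{\Lambda_n}{\log n}\le\kappa(d,m)\quad\text{a.s.}$$

*For every model and every $\Theta^*$, equality holds a.s. for some design satisfying (E).*

**Theorem 3 (Online estimation)** *Under Assumptions 1–2 and (E), Algorithm 1 satisfies*

$$\|\hat\Theta_n-\Theta^*\|_{n,\Theta^*}^2=\Lambda_n+o(\log n)\quad\text{a.s.}$$

*Its worst-case coefficient of $\log n$ is therefore exactly $\kappa(d,m)$.*

**Remark 1** An error of rank $r$ survives only while the regressors stay close to the $(d-r)$-dimensional subspace orthogonal to it. Misleading more outputs thus leaves fewer directions in which to collect noise. The balance $r(d-r)$ is the dimension of the set of such subspaces. For $d=10$, the coefficients of $\log n$ in Example 1 compare as follows.

| Outputs $m$ | 1 | 3 | 5 | 10 | 1000 |
|---|---|---|---|---|---|
| One log-determinant per output | 10 | 30 | 50 | 100 | 10000 |
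| Covering output directions | 10 | 30 | 50 | 100 | 100 |
| Exact value | 9 | 21 | 25 | 25 | 25 |

These are statements for fixed dimensions. The constant in the $\log\log n$ remainder does grow with $m$.

## 5 APPLICATION TO VARIABLE SELECTION

Let $\mathcal S^*$ index the nonzero rows of $\Theta^*$, and suppose $1\le d_0:=|\mathcal S^*|<d$. BIC selects a set $\mathcal S$ minimizing

$$2\min_{\Theta}\sum_{k<n}\ell(y_{k+1},\Theta^\top\phi_k)+m|\mathcal S|\log n,$$

where $\|\Theta\|_F\le L$ and the rows of $\Theta$ outside $\mathcal S$ vanish. It is *strongly consistent* if, almost surely, it selects $\mathcal S^*$ for all large $n$.

**Theorem 4 (BIC under feedback)** *Let Assumptions 1–2 hold.*

*(a) If $m\le d_0$, then in every model there is a design satisfying (E) under which, almost surely, BIC selects a wrong set infinitely often.*

*(b) If $m>d_0$, then in Example 1 BIC is strongly consistent under every design satisfying (E).*

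*(c) If $m>\lfloor(d_0+1)^2/4\rfloor$, the conclusion of (b) holds in every model.*

**Remark 2** In the linear model, feedback can make one irrelevant regressor improve the fit by about $d_0\log n$, whatever the number of outputs. BIC charges $m\log n$ for that regressor. When $m=d_0$, an additional term of order $\log\log n$ decides against BIC. For $d_0\le2$, parts (a) and (c) also give the exact threshold in nonlinear models.

## 6 CONCLUSION

When outputs share their regressors, the price of feedback is governed by the eigenvalue ratios in (1). Its worst-case coefficient is $\max_{r\le m}r(d-r)$ in every model considered, and sufficiently many outputs restore the consistency of BIC. Two gaps remain. We locate the constant of the best possible estimator only between $1/4$ and $1$. For nonlinear models, we do not decide the consistency of BIC when $d_0<m\le\lfloor(d_0+1)^2/4\rfloor$.

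## A PROOFS OF THE MAIN RESULTS

Put $s_{k+1}=-\nabla\ell(y_{k+1},\Theta^{*\top}\phi_k)$, $S_n=\sum_{k<n}\phi_ks_{k+1}^\top$ and $\gamma_n=\|S_n\|_{V_n^{-1}}$. Taylor's formula gives, for $\|\Delta\|_F\le R+1$,

$$\langle S_n,\Delta\rangle-\tfrac M2\|\Delta\|_{G_n}^2\le Z_n(\Delta)\le\langle S_n,\Delta\rangle-\tfrac\mu2\|\Delta\|_{G_n}^2 .\tag{3}$$

Likelihood ratios have conditional mean one. Hence $\mathbb E[e^{u^\top s_{k+1}}\mid\mathcal F_k]\le e^{M\|u\|^2/2}$ for $u$ in any bounded set, with the corresponding $M$. The scores are therefore martingale differences with uniformly bounded exponential moments of each order.

We repeatedly use that a unit triangular matrix with bounded entries has a bounded inverse.

### A.1 Proof of Theorem 1

We use the method of mixtures, with a prior that first guesses the Gram matrix. The cost of this guess is paid once for all outputs.

**Lemma 1** *There is a countable family of invertible matrices $B$, with weights satisfying $\sum w(B)\le1$, with the following property. For every $W\succeq I$ with eigenvalues $\omega_1\le\dots\le\omega_d$, some member satisfies $cW\preceq BB^\top\preceq CW$ and*

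$$-2\log w(B)\le\sum_{i<j}\log\frac{\omega_j}{\omega_i}+C\log(3+\log\omega_d).$$

*Proof.* Take all $B=P\tilde TK$ of the following form:

- $P$ is a permutation matrix.
- $K=\operatorname{diag}(2^{k_j})$, with integers $k_1\ge\dots\ge k_d\ge0$.
- $\tilde T$ is unit lower triangular, with $\tilde T_{ij}\in2^{k_i-k_j}\mathbb Z\cap[-d,d]$ for $i>j$.

For given $(P,K)$ there are at most $C\prod_{i>j}2^{k_j-k_i}$ choices of $\tilde T$. Divide the weight $[d!\prod_j(k_j+1)(k_j+2)]^{-1}$ equally among them.

Cholesky factorization with complete pivoting gives $W=PTDT^\top P^\top$. Here $T$ is unit lower triangular with $|T_{ij}|\le1$, and $D$ is diagonal with $D_1\ge\dots\ge D_d\ge1$. Since $T$ and $T^{-1}$ are bounded, $D_j\asymp\omega_{d+1-j}$. Choose $k_j$ with $4^{k_j}\le D_j<4^{k_j+1}$. This gives the weight bound.

For a unit lower triangular $Y$, we have $(TY)_{ij}=Y_{ij}+\sum_{j\le l<i}T_{il}Y_{lj}$. Going down each column, choose $Y_{ij}\in[0,2^{k_i-k_j})$ so that this entry belongs to $2^{k_i-k_j}\mathbb Z$. Then $\tilde T=TY$ is admissible and

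$$B=PTK(K^{-1}YK).$$

The last factor is unit triangular with entries in $[0,1]$, so $BB^\top\asymp W$. ∎

**Step 1: stability near a maximizer.** Apply (3) to matrices with $\|\Delta\|_{V_n}=1$, which are feasible because $V_n\succeq I$. This gives $\gamma_n\le(\Lambda_n+M)/2$.

Let $\Delta_0$ attain $\Lambda_n^{(r)}$. By (3),

$$0\le Z_n(\Delta_0)\le\gamma_n\|\Delta_0\|_{V_n}-\tfrac\mu2\big(\|\Delta_0\|_{V_n}^2-R^2\big).$$

Together with the upper curvature bound, this shows that for a suitable $a=C(1+\Lambda_n)\ge2$,

$$\|\Delta_0\|_{V_n}\le a,\qquad Z_n(\Delta_0+E)\ge Z_n(\Delta_0)-a\|E\|_{V_n}\quad\text{if }\|E\|_{V_n}\le1.\tag{4}$$

**Step 2: the prior.** Draw $B$ according to $w$. Independently, draw $X\in\mathbb R^{d\times r}$ with density proportional to $(1+\|X\|_F)^{-dr-1}$, and $Y\in\mathbb R^{m\times r}$ with standard Gaussian entries. Let $\pi_r$ be the resulting subprobability law of $B^{-\top}XY^\top$.

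Each $\int e^{Z_n}d\pi_r$ is a nonnegative martingale of mean at most one. By Ville's inequality, with probability at least $1-\delta$,

$$\int e^{Z_n}d\pi_r\le d/\delta\quad\text{for all }n,r.\tag{5}$$

**Step 3: prior mass near the maximizer.** Obtain $W$ from $V_n$ by replacing its eigenvalues by $\omega_j=\min(\lambda_j,\lambda_r)$, and take $B$ from Lemma 1. Write $\Delta_0=U_0Y_0^\top$, where $Y_0$ has $r$ orthonormal columns. Then $\|U_0\|_{V_n}\le a$. With $\epsilon=1/(2a^2)$, consider

$$\|B^{-\top}X-U_0\|_{V_n}\le\epsilon,\qquad\|Y-Y_0\|_F\le\epsilon .$$

On this set, $B^{-\top}XY^\top$ is within $(a+2)\epsilon\le1/a$ of $\Delta_0$ in the $V_n$-norm. By (4), $Z_n\ge Z_n(\Delta_0)-1$ there.

Also $\|X\|_F\le Ca$ on this set, since $BB^\top\preceq CV_n$. The admissible $X$ have volume at least $c\epsilon^{dr}(\det W/\det V_n)^{r/2}$. The prior mass is therefore at least

$$c\,a^{-C}w(B)(\det W/\det V_n)^{r/2}.$$

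Finally,

$$\sum_{i<j}\log\frac{\omega_j}{\omega_i}+r\sum_j\log\frac{\lambda_j}{\omega_j}=\Psi_r(n).$$

Thus (5) yields

$$\Lambda_n^{(r)}\le\Psi_r(n)+2\log(1/\delta)+C\log(2+\Lambda_n)+C\log(3+\log\lambda_d).$$

Taking $r=\bar r$ gives $\Lambda_n\le C(3+\log(\lambda_d/\delta))$. Substitution proves the stated inequality. Letting $\delta\downarrow0$ gives the almost-sure statement. ∎

### A.2 Alternatives that feedback can hide

Fix $1\ge\rho_1\ge\dots\ge\rho_r>0$. Let $\mathcal K$ be the box of $d\times m$ matrices with

$$\rho_i\le\Delta_{ii}\le2\rho_i,\qquad|\Delta_{ji}|\le\rho_i\qquad(i\le r,\ j>i),$$

and all other entries zero. Let $\pi$ have density proportional to $\exp(-\sum_{i\le r}\|\Delta_{\cdot i}\|^2/(2\rho_i^2))$ on $\mathcal K$.

Consider any design that is a function of past observations. Let $\mathbb P$ be the law under $\Theta^*$. Under $\mathbb Q$, first draw $\Delta\sim\pi$ and then use the parameter $\Theta^*+\Delta$. The likelihood ratio of the first $n$ observations is $\mathcal L_n=\int e^{Z_n}d\pi$. The posterior is $e^{Z_n}\pi/\mathcal L_n$, and we denote its mean by $\bar\Delta_n$.

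Write $G_n^{[i]}$ for the principal submatrix on coordinates $i,\dots,d$, and put

$$\xi_n=\sum_{k<n}\mathbb E_{\mathbb Q}\|\bar\Delta_k^\top\phi_k\|^2 .$$

**Lemma 2** *The following hold for every $n$.*

*(i) On the first $n$ observations, $\mathrm{KL}(\mathbb Q\|\mathbb P)\le C(\rho_1^2+\xi_n)$. Both their total variation distance and $\mathbb P(\min_{k\le n}\mathcal L_k<1/2)$ are at most $C(\rho_1^2+\xi_n)^{1/2}$.*

*(ii) $\mathbb E_{\mathbb Q}\|\Delta\|_{G_n}^2\le C\log(n+1)+\xi_n$.*

*(iii) For any data and any $\eta\in(0,1/2]$, with posterior probability at least $1-\eta$,*

$$2Z_n(\Delta)\ge2\log\mathcal L_n+\sum_{i\le r}\log\det(I+\rho_i^2G_n^{[i]})-C\log(1/\eta).$$

*Proof.* In the free coordinates of $\mathcal K$, the negative log-posterior at time $k$ has Hessian at least

$$A_k=\bigoplus_{i\le r}A_{k,i},\qquad A_{k,i}=\rho_i^{-2}I+\mu G_k^{[i]}.$$

By Lemma 3, its covariance is at most $A_k^{-1}$. The total posterior variance $v_k$ of $\Delta^\top\phi_k$ therefore satisfies

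$$v_k\le\sum_iu_{k,i},\qquad u_{k,i}=\phi_k^{[i]\top}A_{k,i}^{-1}\phi_k^{[i]}\le N^2,$$

where $\phi_k^{[i]}$ consists of coordinates $i,\dots,d$. The rank-one update formulas give

$$\operatorname{tr}A_{k,i}^{-1}-\operatorname{tr}A_{k+1,i}^{-1}\ge cu_{k,i}^2,\qquad\log\frac{\det A_{k+1,i}}{\det A_{k,i}}\ge cu_{k,i}.$$

Summing shows that $\sum_kv_k^2\le C\rho_1^2$ and $\sum_{k<n}v_k\le C\log(n+1)$. The latter proves (ii).

For bounded $x$ and $u$, Assumption 2 and the exponential moments of the score give

$$\Big\|\frac{p(\cdot\mid x+u)}{p(\cdot\mid x)}-1+u^\top\nabla\ell(\cdot,x)\Big\|_{L^2(p(\cdot\mid x))}\le C\|u\|^2 .$$

Average over the posterior law of $u=\Delta^\top\phi_k$. The $\chi^2$-divergence between the predictive laws of $y_{k+1}$ under $\mathbb Q$ and $\mathbb P$ is then at most $C(\|\bar\Delta_k^\top\phi_k\|^2+v_k^2)$. The chain rule and $\mathrm{KL}\le\chi^2$ prove the first claim of (i). The other claims follow from Pinsker's inequality and Doob's inequality for $|\mathcal L_k-1|$.

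For (iii), let $p_0=\dim\mathcal K$. By Chebyshev's inequality, an ellipsoid of volume $v=C\eta^{-p_0/2}(\det A_n)^{-1/2}$ has posterior mass at least $1-\eta/2$. The part of it where the density is below $\eta/(2v)$ has mass at most $\eta/2$. So, with posterior probability at least $1-\eta$,

$$e^{Z_n(\Delta)}\pi(\Delta)/\mathcal L_n\ge c\,\eta^{1+p_0/2}(\det A_n)^{1/2}.$$

Now use $\pi\le C\prod_i\rho_i^{-(d-i+1)}$, and absorb the powers of $\mu$ into the constant. ∎

### A.3 Proofs of Theorem 2 and Corollary 1

**Step 1: the design.** The design runs in blocks. Block $b$ has a scale $t=t_b$, chosen so large that $\log t$ exceeds both $2^b$ and the number of earlier rounds. Put

$$\nu_j=\lceil t^{\alpha_j}\rceil,\qquad\rho_i=\frac1{\sqrt{\nu_i}\,\log t}.$$

Use the prior of Section A.2 with these $\rho_i$, computing posteriors from all past data.

For $\Delta\in\mathcal K$, let $T(\Delta)$ be the $d\times d$ matrix whose $i$-th column is $\Delta_{\cdot i}/\Delta_{ii}$ for $i\le r$ and $e_i$ for $i>r$. It is unit lower triangular with entries bounded by one. Fix $c_0>0$ so that $c_0\|T(\Delta)^{-1}\|\le N$ for all such matrices.

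The block begins with $\lceil(\log t)^{3/2}\rceil$ sweeps through $c_0e_1,\dots,c_0e_d$. It then has $d$ stages. Stage $j$ consists of $\nu_j$ rounds with

$$\phi_k=c_0\,T(\bar\Delta_k)^{-\top}e_j .$$

Let $n=n_b\asymp t$ be the end of the block.

The sweeps ensure (E). Indeed, $\lambda_1\ge c(\log t)^{3/2}$ from the start of the stages onward, and during the next block's sweeps we also have $\lambda_1(k)\ge c(k-n_b)$.

In stage $j$, the vector $\bar\Delta_k^\top\phi_k$ has norm at most $2c_0\rho_j$ if $j\le r$, and vanishes otherwise. Therefore

$$\xi_n\le C\rho_1^2(\log t)^{3/2}+C\sum_{j\le r}\nu_j\rho_j^2\le C(\log t)^{-1/2}.$$

The bounds in Lemma 2(i) on total variation and on $\mathbb P(\min_k\mathcal L_k<1/2)$ are thus $O((\log t_b)^{-1/4})$, which is summable in $b$.

**Step 2: the Gram matrix.** Let $\bar\phi_j$ be the average regressor in stage $j$. Then $G_n\succeq\sum_j\nu_j\bar\phi_j\bar\phi_j^\top$. The matrix $(\bar\phi_1,\dots,\bar\phi_d)$ is upper triangular and bounded, with diagonal $c_0$. Consequently,

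$$\lambda_i(n)\ge c\nu_i,\qquad\det(I+\rho_i^2G_n^{[i]})\ge\prod_{j>i}c_0^2\rho_i^2\nu_j .\tag{6}$$

For the second inequality, first delete coordinate $i$. This cannot increase the determinant of a matrix that dominates $I$.

By Lemma 2(ii), $\|\Delta\|_{G_n}^2\le\log^2t$ with $\mathbb Q$-probability $1-O(1/\log t)$. On this event, the $i$-th diagonal entry of $T(\Delta)^\top G_nT(\Delta)$ is at most $\nu_i\log^4t$ for $i\le r$. For $i>r$ it is at most $C(\nu_i+(\log t)^{3/2})$, because coordinate $i$ vanishes in every stage except stage $i$.

A positive semidefinite $d\times d$ matrix is dominated by $d$ times its diagonal. Hence

$$\lambda_i(n)\le C\nu_i\log^4t\quad\text{for all }i.\tag{7}$$

This event depends only on the data. By Lemma 2(i) and Borel–Cantelli, $\mathbb P$-almost surely both (7) and $\mathcal L_n\ge1/2$ hold for all large $b$.

**Step 3: part (a).** Inequalities (6) and (7) give the eigenvalue profile. They also give

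$$\sum_{i\le r}\log\det(I+\rho_i^2G_n^{[i]})\ge\Psi_r(n)-C\log\log t.\tag{8}$$

Lemma 2(iii) with $\eta=1/2$ now yields $\Lambda_n^{(r)}\ge\Psi_r(n)-C\log\log t$. Theorem 1 gives the reverse bound.

**Step 4: part (b).** Apply Lemma 2(iii) with $\eta=1/\log t$, together with (8). With $\mathbb Q$-probability tending to one,

$$2Z_n(\Delta)\ge\Psi_r(n)-C\log\log t,$$

and $\Psi_r(n)$ is of order $\log t$ because $\alpha_1<1$.

Expand the losses around $\Theta=\Theta^*+\Delta$, which is the true parameter under $\mathbb Q$:

$$2Z_n(\Delta)=-2\sum_{k<n}\phi_k^\top\Delta\,\nabla\ell(y_{k+1},\Theta^\top\phi_k)+(1+O(\rho_1))\|\Delta\|_{n,\Theta}^2 .$$

Given $\Delta$, the sum is a martingale. Its second moment is $O(\log t)$ by Lemma 2(ii). Thus $\|\Delta\|_{n,\Theta}^2\ge(1-o(1))\Psi_r(n)$ with $\mathbb Q$-probability tending to one. By Assumption 2, the information norms at $\Theta$ and $\Theta^*$ agree up to a factor $1+O(\rho_1)$.

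Let $\mathcal A$ be the event $\|\check\Theta_n-\Theta^*\|_{n,\Theta^*}^2<(\frac14-\varepsilon)\Psi_r(n)$. If $\mathbb P(\mathcal A)\le1/2$, the claim holds at $\Theta^*$. Otherwise $\mathbb Q(\mathcal A)\ge1/2-o(1)$. The triangle inequality then gives

$$\|\check\Theta_n-\Theta\|_{n,\Theta}^2\ge\Psi_r(n)/4$$

with $\mathbb Q$-probability at least $1/2-o(1)$. The same probability bound holds for some fixed $\Delta\in\mathcal K$, and $\mathcal K$ shrinks to zero. ∎

For Corollary 1, the upper bound follows from Theorem 1, (2) and $\lambda_d(n)\le1+N^2n$. For equality, choose $j\le m$ with $j<d$ attaining $\kappa(d,m)$. Apply Theorem 2(a) with $r=\bar r$, the first $j$ exponents equal to zero and the others equal to one. ∎

### A.4 Proof of Theorem 3

All statements in this proof hold almost surely.

Under (E), matrices with $\|\Delta\|_{V_n}^2=\log n$ are eventually feasible. Inequality (3) and Corollary 1 then give

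$$\gamma_n=O(\sqrt{\log n}).\tag{9}$$

Let $\mathbf F_n$ be the matrix of the quadratic form $\|\cdot\|_{n,\Theta^*}^2$. By (3) and (9), the maximizers of $Z_n$ and of its quadratic expansion at zero both have $V_n$-norm $O(\sqrt{\log n})$. By (E), both tend to zero. Assumption 2 therefore gives

$$\Lambda_n=(1+o(1))\|\operatorname{vec}S_n\|_{\mathbf F_n^{-1}}^2 .\tag{10}$$

The pilot is handled by the usual Lyapunov argument. Put $z_k=(\bar\Theta_k-\Theta^*)^\top\phi_k$, $W_k=\|\bar\Theta_k-\Theta^*\|_{V_k}^2$ and $u_k=\phi_k^\top V_{k+1}^{-1}\phi_k\le1$. The projection is nonexpansive and $z_k^\top(g_k+s_{k+1})\ge\mu\|z_k\|^2$. Hence

$$W_{k+1}\le W_k-\|z_k\|^2+2\mu^{-1}z_k^\top s_{k+1}+Cu_k(1+\|s_{k+1}\|^2).$$

We have $\sum_{k<n}u_k\le\log\det V_n$. Apply Lemma 4 to the scores and to their centered squared norms. This gives $W_n+\sum_{k<n}\|z_k\|^2=O(\log n)$.

By (E), $z_k\to0$. Consequently $\sum_{k<n}\|z_k\|^4=o(\log n)$. Since also $\lambda_1(n)\to\infty$, we have $\mathbf A_n=(1+o(1))\mathbf F_n$ as quadratic forms.

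Summing step 4 of Algorithm 1 yields

$$\mathbf A_n\operatorname{vec}(\hat\Theta_n-\Theta^*)=\operatorname{vec}\Big(S_n-\Theta^*+\sum_{k<n}\phi_kb_k^\top\Big),\qquad b_k=H_kz_k-g_k-s_{k+1}.$$

Taylor's formula gives $\|b_k\|\le C\|z_k\|^2$. Therefore

$$\Big\|\sum_{k<n}\phi_kb_k^\top\Big\|_{V_n^{-1}}^2\le\sum_{k<n}\|b_k\|^2=o(\log n).$$

Combining this with (9) and (10) proves the theorem. ∎

### A.5 Proof of Theorem 4

Let $\Lambda_n(\mathcal S)$ be twice the maximum of $Z_n(\Theta-\Theta^*)$ over the parameters allowed for $\mathcal S$. BIC maximizes $\Lambda_n(\mathcal S)-m|\mathcal S|\log n$, and $\Lambda_n(\mathcal S^*)\ge0$.

**Parts (b) and (c).** If $\mathcal S\not\supseteq\mathcal S^*$, all allowed parameters stay a fixed distance from $\Theta^*$. By (3), (9) and (E), $\Lambda_n(\mathcal S)/\log n\to-\infty$. Such sets are eventually rejected.

Now let $\mathcal S\supset\mathcal S^*$ have $q\ge1$ extra elements. Corollary 1 applies to the regressors in $\mathcal S$, so

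$$\Lambda_n(\mathcal S)\le(\kappa(d_0+q,m)+o(1))\log n .$$

Under the hypothesis of (c), every $j\le m$ satisfies

$$j(d_0+q-j)=j(d_0+1-j)+j(q-1)<qm .$$

This proves (c).

In Example 1, the maximizers for $\mathcal S$ and $\mathcal S^*$ converge to $\Theta^*$ by (3), (9) and (E). They are thus eventually unconstrained least-squares estimates. Let $\Delta^\circ$ be their difference.

By the normal equations, the rows of $G_n\Delta^\circ$ indexed by $\mathcal S^*$ vanish. The columns of $\Delta^\circ$ therefore lie in a space of dimension $q$. The same orthogonality gives

$$\Lambda_n(\mathcal S)-\Lambda_n(\mathcal S^*)=\|\Delta^\circ\|_{G_n}^2=2Z_n(\Delta^\circ).$$

Theorem 1 with rank $\min(q,m)$ bounds this by $(\kappa(d_0+q,\min(q,m))+o(1))\log n$. If $m>d_0$ and $1\le j\le\min(q,m)$, then

$$j(d_0+q-j)=jd_0+j(q-j)<jm+m(q-j)=qm .$$

This proves (b).

**Part (a), Step 1: the design.** Relabel so that $\mathcal S^*=\{2,\dots,D\}$, where $D=d_0+1$. Choose deterministic times $0=t_0<\tau_1<t_1<\tau_2<\cdots$, compatible with whole sweeps below, such that

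$$\tau_b\ge\max(2t_{b-1},2^b),\qquad t_b\ge\tau_b^4,\qquad\log\log t_b\ge(\log\tau_b)^2 .$$

In block $b$, apply Section A.2 to the first $D$ regressors, with $r=1$ and $\rho_1=\rho=1/\tau_b$. Put $c_0=N/2$. From $t_{b-1}$ to $\tau_b$, sweep through $c_0e_1,\dots,c_0e_d$. From $\tau_b$ to $t_b$, sweep through $j=2,\dots,d$, using

$$\phi_k=c_0\Big(e_j-\frac{(\bar\Delta_k)_{j1}}{(\bar\Delta_k)_{11}}e_1\Big),$$

where $(\bar\Delta_k)_{j1}=0$ for $j>D$.

In the second phase $\bar\Delta_k^\top\phi_k=0$, so $\xi_{t_b}\le C\tau_b\rho^2=C/\tau_b$. By Lemma 2(i) and Borel–Cantelli, almost surely for all large $b$, we have $\mathcal L_k\ge1/2$ for every $k\le t_b$.

The Gram matrix of coordinates $2,\dots,d$ is deterministic and diagonal, with entries of order $k$. Completing squares gives

$$u^\top G_ku=\sigma_ku_1^2+\sum_{j\ge2}(G_k)_{jj}(u_j+\beta_ju_1)^2,\tag{11}$$

where $\sigma_k\ge0$, $|\beta_j|\le1$, and $\beta_j=0$ for $j>D$. Lemma 2(iii) then yields, for $\tau_b\le k\le t_b$,

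$$2\max_{\mathcal K}Z_k\ge d_0\log(k\rho^2)+\log(1+\rho^2\sigma_k)-C.\tag{12}$$

**Step 2: information about the irrelevant regressor.** We claim that, for all large $b$,

$$\rho^2\sigma_k\ge c\log k\qquad(\tau_b^4\le k\le t_b).\tag{13}$$

In this range, (12) gives a $\Delta\in\mathcal K$ with $Z_k(\Delta)\ge\frac15\log k$. Let $E$ have first column $\Delta_{11}(1,-\beta_2,\dots,-\beta_d)^\top$ and all other columns zero. Put $f(v)=Z_k(\Delta-E+vE)$.

The matrix $\Delta-E$ is supported on $\mathcal S^*$, whose Gram matrix has bounded condition number. Theorem 1 therefore gives $f(0)\le O(\log\log k)$.

Fix $v=5(\kappa(d,m)+1)$. For large $b$, the whole segment corresponding to $[0,v]$ is feasible, and (11) gives $f''\ge-4M\rho^2\sigma_k$ on it. Hence

$$f(v)\ge vf(1)-(v-1)f(0)-2Mv^2\rho^2\sigma_k\ge(\kappa(d,m)+1-o(1))\log k-C\rho^2\sigma_k .$$

Corollary 1 gives $f(v)\le(\kappa(d,m)/2+o(1))\log k$. These two bounds prove (13).

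**Step 3: verification of (E).** There are three ranges of $k$.

- On $[\tau_b,\tau_b^4]$, the initial sweeps give $\lambda_1(k)\ge c\tau_b$.
- On $[\tau_b^4,t_b]$, (11) and (13) give $\lambda_1(k)\ge c\min(\tau_b^2\log k,\,k)$.
- On $[t_b,\tau_{b+1}]$, we have $\lambda_1(k)\ge\max\{\lambda_1(t_b),\,c(k-t_b)\}$.

In each range, $\lambda_1(k)/\log k$ tends uniformly to infinity with $b$.

**Step 4: failure of BIC.** By (3), $\Lambda_{t_b}(\mathcal S^*)$ is at most $\mu^{-1}$ times the squared score on $\mathcal S^*$, normalized by its deterministic Gram matrix. Its expectation is therefore bounded. Since $\sum_b1/\log\log t_b<\infty$, Markov's inequality and Borel–Cantelli give

$$\Lambda_{t_b}(\mathcal S^*)\le\tfrac12\log\log t_b$$

for all large $b$.

The set $\Theta^*+\mathcal K$ is eventually feasible. Combining (12) and (13), we obtain for all large $b$

$$\Lambda_{t_b}(\mathcal S^*\cup\{1\})-\Lambda_{t_b}(\mathcal S^*)\ge d_0\log t_b+\tfrac12\log\log t_b-2d_0\log\tau_b-C>m\log t_b .$$

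Thus BIC does not select $\mathcal S^*$ at these times. ∎

## B AUXILIARY RESULTS AND VERIFICATION OF EXAMPLES

**Lemma 3** (Brascamp and Lieb, 1976) *Let $A\succ0$. If a probability density is the product of $e^{-x^\top Ax/2}$ and a log-concave function, which may vanish outside a convex set, then its covariance is at most $A^{-1}$.*

**Lemma 4** (Martingale strong law; see Lai and Wei, 1982) *Let $\epsilon_{k+1}$ be martingale differences with uniformly bounded conditional second moments, and let $a_k$ be $\mathcal F_k$-measurable. Then*

$$\sum_{k<n}a_k^\top\epsilon_{k+1}=o\Big(\sum_{k<n}\|a_k\|^2\Big)+O(1)\quad\text{a.s.}$$

**Example 1.** The Hessian of $\ell$ is $I_m$, and its third derivatives vanish.

**Example 2.** Use Lebesgue measure on each clipping interval $[a_i,b_i]$, together with atoms at its endpoints. Up to constants, coordinate $i$ contributes one of

$$\tfrac12(y_i-x_i)^2,\qquad-\log\Phi(a_i-x_i),\qquad-\log\Phi(x_i-b_i),$$

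where $\Phi$ is the standard normal distribution function. In each case the second derivative is a smooth, positive function of $x_i$ alone. Assumption 2 follows by compactness.

**Example 3.** Let $f(x)$ be the vector of the first $m$ class probabilities. The Hessian is $\operatorname{diag}f(x)-f(x)f(x)^\top$. It is smooth, positive definite and independent of $y$, so Assumption 2 again follows by compactness.
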